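# Approximate Core Stability in the Multi-Secretary Problem from One Random Sample

Claude

*Autonomous unpublished manuscript*

Without advance information, online elections with cardinal ballots admit no meaningful approximation of Extended Justified Representation (EJR) under adversarial arrivals. We show that one random sample of past candidates suffices to approximate the stronger axiom of the core. Each member of an unknown pool is independently a past candidate with probability 1/2, and the others arrive in adversarial order. Utilities are additive, costs are at least 1, and the budget is $k$. For every fixed $\varepsilon>0$, we give a rule whose outcome is, with high probability, in the core up to a factor $1+\varepsilon$ in utility and $O_\varepsilon(\log k)$ candidates. A second rule runs in polynomial time and loses no utility, but requires coalitions to be larger by a factor $O(\log k)$. Both logarithms are optimal, and neither bound depends on the number of voters or candidates.

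## 1 Introduction

In the *secretary problem*, candidates are interviewed one at a time and each decision is final. Papasotiropoulos and Pishbin [2025] study the version in which an electorate with cardinal ballots fills $k$ positions and every group of voters should be fairly represented. They relax EJR in three ways: by a factor in utility, by a number of additional candidates, and by a factor in group size. No online rule guarantees any of the three. Their positive result for EJR assumes random arrivals and voters who each value at most one candidate.

They suggest that information from earlier elections might avoid these impossibilities. They also ask about adversarial arrivals, an unknown number of candidates, and participatory budgeting. We address these questions together. The following example shows why the past can help.

**Example 1.** *A city has $n$ districts, each interested only in its own projects. Proposals arrive in increasing order of quality, each far better than the last, so a district is content only if its final proposal is funded. Suppose that each potential project came up last year with probability $1/2$, and comes up this year otherwise. The city can fund every proposal that beats the $t$-th best past proposal of its district. This funds at most $t$ projects per district in expectation, and misses a district's best with probability at most $2^{-t}$. Hence $t=O(\log n)$ satisfies everyone with high probability.*

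In general, voters share candidates, and each voter's threshold depends on those of all others. There is then one parameter to learn per voter, and there may be far more voters than seats. Thresholds that fit the past can overfit it, while fairness must hold for all coalitions at once.

Our work meets two lines of research. In *online social choice*, Do et al. [2022] obtain the optimal logarithmic approximation of EJR for approval ballots. Banerjee et al. [2022] allocate divisible public goods to voters with cardinal utilities, using predictions of total utilities. Their optimal proportional fairness ratio is $\Theta(\log(m/k))$, which grows with the number $m$ of candidates. Offline, the core is nonempty for approval ballots [Becker et al., 2026]. For additive utilities it can be empty [Fain et al., 2018], but it has a constant approximation [Jiang et al., 2020].

*Online selection with a sample* was studied by Azar et al. [2014], Kaplan et al. [2020] and Correa et al. [2021], and we use the sampling model of the last of these. Recent results cover total value under resource constraints [Ghuge et al., 2025; Faw et al., 2026] and welfare from private goods [Yang et al., 2026]. We know of no earlier core guarantee in these models.

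**Contributions.** For sampling probability $1/2$, additive utilities and costs at least 1, we prove the following. The positive results hold with probability $1-1/k$.

- The *Online Market Rule* is in the core up to a factor $1+\varepsilon$ in utility and $O_\varepsilon(\log k)$ candidates, with every coalition keeping its full share of the budget (Theorem 4).
- The polynomial-time *Online Threshold Rule* is in the core up to a factor $O(\log k)$ in coalition size. For EJR with unit costs, the factor is constant and the logarithmic loss is additive (Theorem 3). These guarantees extend to the single-sample prophet model (Corollary 1).
- Both core guarantees have the optimal dependence on $k$, already for unit costs (Theorem 1).

Both rules rest on a transfer theorem (Theorem 2). Each arrival is judged by running an offline rule on it together with a fresh sparse subsample of the past. For *every* offline rule, bounded additive statistics of the outcome then concentrate exponentially around their offline values.

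Several ingredients are borrowed. Testing an arrival by rerunning an offline algorithm appears in Kesselheim et al. [2014] and in the Online Method of Equal Shares of Papasotiropoulos and Pishbin. Subsampling is known to stabilize arbitrary algorithms [Nissim et al., 2007; Blanc, 2023; Soloff et al., 2024], and Ghuge et al. also solve offline problems on small parts of their sample. Our tail estimate adapts the method of bounded size-biased couplings [Ghosh and Goldstein, 2011; Arratia and Baxendale, 2015].

## 2 Preliminaries

There is a set $V$ of $n$ *voters* and a *budget* $k\ge2$. A *candidate* $c$ has a cost $w(c)\ge1$ and a utility $u_i(c)\ge0$ for each voter $i$. Costs, utilities and prices extend additively to sets. An outcome $W$ is *feasible* if $w(W)\le k$. Unit costs give multi-winner elections, and general costs give participatory budgeting.

An adversary fixes a finite *pool* $U$ of candidates. Each is placed independently in the *past* $P$ with probability $p\in(0,1/2]$. The rule knows $V$, $k$, $p$, and the costs and utilities of the candidates in $P$. The *current* candidates $C=U\setminus P$ then arrive in an order that may depend on $U$, $P$ and earlier decisions. Each reveals its cost and utilities, and is hired or rejected irrevocably. The rule is not told $|C|$, and its outcome $W\subseteq C$ must be feasible.

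### 2.1 Fairness Notions

**Definition 1.** Let $\delta,\beta\ge1$ and let $\gamma\ge0$ be an integer. An outcome $W$ is in the *$(\delta,\beta,\gamma)$-core* if the following holds for every nonempty $S\subseteq V$ and every $T\subseteq C$ with $\delta\, w(T)\le |S|k/n$. There are $i\in S$ and $X\subseteq T\setminus W$ such that
$$|X|\le\gamma\qquad\text{and}\qquad u_i(T\setminus X)\le\beta\,u_i(W).\tag{1}$$

The $(1,1,0)$-core is the core. Condition (1) survives enlarging $W$, since newly hired candidates can be removed from $X$.

For unit costs, a group $S$ is *$(\alpha,T)$-cohesive* if $|S|\ge|T|n/k$ and $u_i(c)\ge\alpha(c)\ge 0$ for all $i\in S$ and $c\in T$. *EJR* asks that some $i\in S$ have $u_i(W)\ge\alpha(T)$ [Peters et al., 2021]. The $(1,\beta,0)$-, $(1,1,\gamma)$- and $(\delta,1,0)$-cores imply the three respective relaxations of EJR studied by Papasotiropoulos and Pishbin.

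## 3 Limits of Proportional Selection with a Sample

We first show that a logarithmic loss is unavoidable.

**Theorem 1.** *Let $p=1/2$, and suppose that $\delta(\gamma+1)\min\{\beta,\gamma+1\}\le(\ln k)/800$. For every randomized online rule there is a unit-cost instance on which its outcome is in the $(\delta,\beta,\gamma)$-core with probability $o(1)$ as $k\to\infty$.*

Thus $\gamma=0$ forces $\delta=\Omega(\log k)$ for every finite $\beta$, and constant $\delta$ and $\beta$ force $\gamma=\Omega(\log k)$.

*Proof.* Put
$$\ell=2\gamma+1,\quad n=\Big\lfloor \frac{k}{\delta\ell}\Big\rfloor,\quad J=\Big\lfloor\frac{\ln k}{2\ell}\Big\rfloor,\quad z=\Big\lceil\frac{\gamma+1}{2\beta}\Big\rceil,\quad M=2\beta k.$$
The hypothesis gives $n\ge k/(2\delta\ell)\ge k/\ln k$. Since $J\ge(\ln k)/(4\ell)$ and $z\ge \ell/(4\min\{\beta,\gamma+1\})$, it also gives $Jz/2\ge12\delta\ell$.

We use a random pool. For each voter $i$ and each $j\in\{1,\dots,J\}$, class $(i,j)$ contains an independent Poisson$(2\ell)$ number of candidates. They are worth $M^j$ to $i$ and nothing to others. The numbers of current members of the classes are then independent Poisson$(\ell)$ variables, independent of the past. Classes arrive in lexicographic order.

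Call a class *full* if it has at least $\ell$ current members. Call it *neglected* if it is full and fewer than $z$ of them are hired. Suppose that $(i,j)$ is neglected and the later classes of $i$ have no current members. Then
$$\beta u_i(W)<\tfrac{\gamma+1}{2}M^j+\beta kM^{j-1}\le(\gamma+1)M^j .$$
So Definition 1 fails for $S=\{i\}$ and a set $T$ of $\ell$ current members of that class.

A Poisson variable with integer mean $\ell$ has median $\ell$, so each class is full with probability at least $1/2$. Hence, with probability $1-o(1)$, at least $n/3$ voters have at least $J/2$ full classes. Such a voter with no neglected class uses at least $12\delta\ell$ seats, which is possible for at most $n/6$ voters. So at least $n/6$ voters have a neglected class.

When a voter's first neglected class ends, her later classes have no current members with conditional probability at least $e^{-\ell J}\ge k^{-1/2}$. The rule therefore succeeds with probability at most $o(1)+(1-k^{-1/2})^{n/6}=o(1)$. By averaging, some fixed pool satisfies the same bound. ∎

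## 4 Proportional Selection with a Sample

Our rules decide on a candidate using only that candidate, information computed from the past, and fresh random bits. Attaching these bits to the candidates makes the hired set independent of the arrival order. We show that this set is feasible and fair with high probability. A safeguard rejects any candidate that would exceed the budget, and on that event it is never used.

### 4.1 Panels and Trials: Bringing Any Offline Rule Online

An *offline rule* $f$ maps a finite set $Q$ of candidates to a possibly random output that includes a vector $x\in[0,1]^Q$. Each $c\in Q$ is then *elected* with probability $x_c$, and we regard this as part of the output.

Fix an integer $L\ge2$. A *panel* is obtained by keeping each past candidate independently with probability $1/L$. The *trial* of a current candidate $c$ draws a fresh panel $Q_c$ and runs $f(Q_c\cup\{c\})$. It *succeeds* if $c$ is elected. Put
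$$h=(1-p)/p,\qquad H=hL,\qquad \lambda=p/L .$$
We write $\Pr_Q$ and $\mathbb E_Q$ for the experiment in which $Q$ contains each member of $U$ independently with probability $\lambda$ and $f$ is run on $Q$. This is the unconditional distribution of a panel. Quantities defined through it depend on $U$ but not on $P$.

**Theorem 2.** *For every pool, every offline rule $f$ and every $\theta\in(0,1]$, each of the following holds with probability $1-O(\theta^{-2}e^{-\theta^2L/160})$.*

*(a) For a fixed event concerning $Q$ and $f(Q)$, its frequency among $L$ panels drawn independently from $P$ is within $\theta$ of its probability under $\Pr_Q$.*

*(b) Let $g(Q,c)\in[0,1]$ be a fixed function of $Q$, $c\in Q$ and $f(Q)$. Suppose that $A(Q):=\sum_{c\in Q}\mathbb E[g(Q,c)\mid Q]\le1$ for every $Q$, and let $\mu=\mathbb E_QA(Q)$. Then*
$$\Big|\sum_{c\in C}g(Q_c\cup\{c\},c)-H\mu\Big|\le\theta H .$$

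*Proof.* Let $\xi=\theta/4$.

*Step 1: averages over panels.* Let $A$ be any $[0,1]$-valued function of $Q$, with mean $\mu$. Put $\Lambda(P)=\sum_{I\subseteq U}\omega_IA(P\cap I)$, where $\omega_I$ is the probability of obtaining $I$ when $U$ is subsampled at rate $1/L$.

Finner's inequality [1992] states that $\mathbb E\prod_I\phi_I^{a_I}\le\prod_I(\mathbb E\phi_I)^{a_I}$ on a product space. It requires that $\phi_I\ge0$ depend only on the coordinates in $I$, that $a_I\ge0$, and that $\sum_{I\ni c}a_I\le1$ for every coordinate $c$. Take $a_I=L\omega_I$ and $\phi_I=e^{s(A(P\cap I)-\mu)}$. The AM–GM inequality and Hoeffding's lemma then give, for real $s$,
$$\mathbb E\, e^{sL(\Lambda-\mu)}\le\big(\mathbb E_Q\,e^{s(A(Q)-\mu)}\big)^L\le e^{s^2L/8}.$$
Hence
$$\Pr(|\Lambda-\mu|>\xi)\le\zeta:=2e^{-2\xi^2L}.\tag{2}$$
Part (a) follows from (2) and Hoeffding's inequality conditional on $P$.

*Step 2: moving one candidate into the past.* For $c\notin P$, let $\nu(P,c)$ be the expected value of $g$ in the trial of $c$, given $P$. Put $\Gamma(P)=\frac1H\sum_{c\notin P}\nu(P,c)$. For the function $A$ of part (b) we have $\Lambda(P)=\frac1L\sum_{c\in P}\nu(P-c,c)$. The past $P-c$ is $h$ times as likely as the past $P$, so every function $F$ satisfies
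$$\mathbb E[\Gamma(P)F(P)]=\mathbb E\Big[\frac1L\sum_{c\in P}\nu(P-c,c)\,F(P-c)\Big].\tag{3}$$

A panel omits a given $c\in P$ with probability $1-1/L$. Thus $\nu(P,c')\ge(1-1/L)\,\nu(P-c,c')$ for all $c'\notin P$, and so $\Gamma(P-c)\le\frac{L}{L-1}\Gamma(P)+\frac1H$. For $0\le z\le2$ and $z'=z+5/L$, it follows that $\Gamma(P)\le z$ implies $\Gamma(P-c)\le z'$. Applying (3) to the indicators of $\Gamma\le z'$ and of $\Gamma>z'$ yields
$$z'\Pr(\Gamma\le z')\ge\mathbb E[\Lambda\mathbf 1_{\Gamma\le z}],\qquad z'\Pr(\Gamma>z')\le\mathbb E[\Lambda\mathbf 1_{\Gamma>z}].$$
Together with (2) and $\Lambda\le 1$, these give
$$\begin{aligned}\Pr(\Gamma\le z)&\le(1-\xi)\Pr(\Gamma\le z')+\zeta&&\text{if }z'\le\mu-2\xi,\\ \Pr(\Gamma>z')&\le(1-\xi/2)\Pr(\Gamma>z)+\zeta/(2\xi)&&\text{if }z\ge\mu+2\xi.\end{aligned}$$
Iterating each inequality $\lfloor\xi L/5\rfloor$ times shows that $\Pr(|\Gamma-\mu|>3\xi)=O(\xi^{-2}e^{-\xi^2L/10})$.

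*Step 3: the trials.* Given $P$, the sum in (b) has independent terms in $[0,1]$ and mean $H\Gamma(P)$. If $\Gamma(P)\le2$, Bernstein's inequality bounds the probability of a deviation above $\xi H$ by $2e^{-\xi^2H/5}$. ∎

### 4.2 Online Threshold Rule

Fix a set of voters $N\subseteq V$ and a *maximum bid* $\kappa>0$, and put $K=\kappa|N|$. A voter with *threshold* $\tau_i\ge0$ bids $\kappa\,a_i(c,\tau_i)$ for $c$, where
$$a_i(c,\tau_i)=\min\{1,u_i(c)/\tau_i\},\qquad a_i(c,0)=\mathbf 1_{u_i(c)>0}.$$
The *score* of $c$ and the normalized *payment* of $i$ are
$$s(c,\tau)=\frac{\kappa}{w(c)}\sum_{i\in N}a_i(c,\tau_i),\qquad t_i(c,\tau)=\frac{a_i(c,\tau_i)}{\max\{1,s(c,\tau)\}}.$$
Thus $\kappa\sum_it_i(c,\tau)\le w(c)$, with equality when $s(c,\tau)\ge1$. Our offline rule uses reweighting in the manner of Clarkson [1995].

**Lemma 1.** *There is a polynomial-time offline rule that maps each $Q$ to a random pair $(x,\tau)$ such that:*

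1. *$\sum_cw(c)x_c\le320K$, and $x_c=0$ whenever $w(c)>K$;*
2. *each voter's spending $\sum_cx_ct_i(c,\tau)$ is at most $2$, and is at least $1$ if $\tau_i>0$;*
3. *$\Pr(s(c,\tau)>1)\le\frac1{16}+2\,\mathbb E x_c$ for every $c\in Q$.*

*Proof.* For empty $Q$, return $\tau=0$. Candidates with $w(c)>K$ always have score below 1, and we keep $x_c=0$ for them. The others start at $x_c=1/|Q|$. We run $J=32\lceil\log_2(2|Q|)\rceil$ rounds and return the pair recorded in a uniformly random round.

A round begins with $\tau=0$. While some voter spends more than 2, we double the threshold of the first such voter. A zero threshold is instead raised to twice her least positive utility in $Q$. This at most halves her spending and raises no score, so nobody else's spending falls. Her spending is at most $u_i(Q)/\tau_i$, so the loop ends after polynomially many steps, and property 2 holds.

We record $(x,\tau)$ and then update the candidates of cost at most $K$. If $s(c,\tau)>1$, we replace $x_c$ by $\min\{1,2x_c\}$. Otherwise we replace it by $\max\{1/|Q|,\frac{63}{64}x_c\}$.

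Let $\Phi=\sum_cw(c)x_c$, which is initially at most $K$. Candidates with score above 1 are paid for in full, so they contribute at most $2K$ to $\Phi$. The updated value of $\Phi$ is therefore at most $4K+\frac{63}{64}\Phi+K$, and property 1 follows by induction.

Finally, $\log_2x_c$ rises by 1 in a round with $s(c,\tau)>1$ and $x_c\le1/2$, and falls by at most $1/32$ in any round. So there are at most $J/32+\log_2|Q|\le J/16$ such rounds. The fraction of rounds with $x_c>1/2$ is at most $2\,\mathbb Ex_c$. This proves property 3. ∎

The online rule combines trials with a test based on median thresholds. Setting each voter's standard at a quantile of a lottery follows Jiang et al. [2020].

> **Algorithm 1: Online Threshold Rule**, with parameters $N,\kappa,L$.
>
> 1. Run the rule of Lemma 1 on $L$ independent panels. Let $\hat\tau_i$ be a median of the $L$ thresholds of voter $i$.
> 2. Hire an arriving candidate $c$ if $s(c,\hat\tau)>18$ or if its trial succeeds.

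**Lemma 2.** *There is an absolute constant $D\ge1$ with the following property. Let $0<r\le1/\kappa$. With probability $1-O(1+|N|/r)\,e^{-\Omega(L)}$, we have $w(W)\le DHK$, and there are prices $\pi_i(c)\ge0$, for $i\in N$ and $c\in C$, such that:*

- *$\sum_i\pi_i(c)\le18w(c)$ for every $c$;*
- *$\pi_i(c)\le\kappa\,a_i(c,\hat\tau_i)$, with equality for $c\notin W$;*
- *all but at most $r$ voters of $N$ are* served, *meaning that $\hat\tau_i=0$ or $\pi_i(W)\ge\kappa H/8$.*

*Proof.* Let $\tau_i^-$ be the least value with $\Pr_Q(\tau_i\le\tau_i^-)\ge1/4$. Let $\tau_i^+$ be the greatest value with $\Pr_Q(\tau_i\ge\tau_i^+)\ge1/4$. By Theorem 2(a), $\tau_i^-\le\hat\tau_i\le\tau_i^+$ except with probability $O(e^{-\Omega(L)})$.

*Prices.* Price rejected candidates at the bids $\kappa\,a_i(c,\hat\tau_i)$. If the trial of $c$ succeeded with thresholds $\tau$, and $\tau_i\ge\hat\tau_i$, set $\pi_i(c)=\kappa\,t_i(c,\tau)$. All other prices are zero. The first two properties follow.

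For a voter with $\tau_i^+>0$, apply Theorem 2(b) to
$$g=\tfrac12\,t_i(c,\tau)\,\mathbf 1[c\text{ is elected and }\tau_i\ge\tau_i^+].$$
Lemma 1 gives $A\le1$ and $\mu\ge1/8$. So the sum of $g$ over the trials is at least $H/16$, except with probability $O(e^{-\Omega(L)})$. If also $\hat\tau_i\le\tau_i^+$, then $i$ is served. A voter with $\hat\tau_i\le\tau_i^+=0$ is served by definition. By Markov's inequality, with the claimed probability all but at most $r$ voters are served and have $\hat\tau_i\ge\tau_i^-$.

*Cost of the trials.* Theorem 2(b) with $g=w(c)\mathbf 1[c\text{ is elected}]/(320K)$ bounds this cost by $640HK$, except with probability $O(e^{-\Omega(L)})$.

*Cost of the score test.* Since $\kappa r\le1\le w(c)$, every candidate that passes the test lies in the fixed set $Z=\{c\in U:s(c,\tau^-)>17\}$. We bound $w(Z)$.

Call $c$ *frequent* if $\mathbb E_Q[x_c\mid c\in Q]\ge1/32$. By Lemma 1, the frequent candidates cost at most $32\cdot320K/\lambda$ in total, and every other candidate has $\Pr_Q(s(c,\tau)>1\mid c\in Q)\le1/8$.

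Say that $c$ *sways* $i$ if $\Pr_Q(\tau_i\le\tau_i^-\mid c\in Q)<3/16$. The variables $(\mathbf 1_{c\in Q}-\lambda)/\sqrt{\lambda(1-\lambda)}$ are orthonormal and have mean zero. The indicator of $\tau_i\le\tau_i^-$ has variance at most $1/4$, and its squared coefficient on each swaying candidate is at least $\lambda/256$. By Bessel's inequality, at most $64/\lambda$ candidates sway any one voter.

Let $c\in Z$ be infrequent, and suppose that it sways $n_c$ voters. For every other voter, conditional on $c\in Q$, the events $\tau_i\le\tau_i^-$ and $s(c,\tau)\le1$ occur together with probability at least $1/16$. Hence
$$\frac{\kappa}{16\,w(c)}\sum_{i\text{ not swayed}}a_i(c,\tau_i^-)\le\mathbb E_Q\big[s(c,\tau)\mathbf 1_{s(c,\tau)\le1}\mid c\in Q\big]\le1 .$$
It follows that $17<s(c,\tau^-)\le16+\kappa n_c/w(c)$, that is, $w(c)<\kappa n_c$. These candidates therefore cost at most $64K/\lambda$ in total. Since $1/\lambda\le2H$, we get $w(Z)=O(HK)$. ∎

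For a served voter $i$ and a set $T\subseteq C$, put $X_i=\{c\in T\setminus W:u_i(c)>\hat\tau_i\}$. The price bounds immediately give
$$\pi_i(T)\ge\kappa|X_i|\qquad\text{and}\qquad u_i(W)\ge\hat\tau_iH/8.\tag{4}$$
Moreover,
$$u_i(T\setminus X_i)>u_i(W)\quad\Longrightarrow\quad\pi_i(T)\ge\kappa H/8.\tag{5}$$
Indeed, the premise says that $u_i(T\setminus(X_i\cup W))>u_i(W\setminus T)$, which forces $\hat\tau_i>0$. Then
$$\pi_i(T\setminus W)\ge\frac{\kappa}{\hat\tau_i}u_i(T\setminus(X_i\cup W))>\frac{\kappa}{\hat\tau_i}u_i(W\setminus T)\ge\pi_i(W\setminus T),$$
so $\pi_i(T)>\pi_i(W)\ge\kappa H/8$.

**Theorem 3.** *Let $\eta\in(0,1/2]$ and $R=p^{-1}\log(k/\eta)$. With suitable parameters, the Online Threshold Rule runs in polynomial time and returns a feasible outcome $W$. With probability at least $1-\eta$, all of the following hold.*

*(a) $W$ is in the $(O(R),1,0)$-core.*

*(b) $W$ is in the $(O(1),1,O(R))$-core.*

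*(c) For unit costs, every $(\alpha,T)$-cohesive group of at least $D'(|T|+R)\,n/k$ voters contains a voter with $u_i(W)\ge\alpha(T)$, where $D'$ is an absolute constant.*

*Proof.* Take $N=V$, a sufficiently large $L=\Theta(\log(k/\eta))$, $\kappa=k/(DHn)$ and $r=n/k$. Then $8\le H=O(R)$. The conclusion of Lemma 2 holds with probability at least $1-\eta$, and it includes $w(W)\le k$. We may assume $T\ne\emptyset$, so at most $w(T)\,n/k$ voters are unserved. The prices of $T$ sum to at most $18w(T)$.

(a) By (4) and (5), a served voter with $u_i(T)>u_i(W)$ has $\pi_i(T)\ge\kappa$. So at most $(18DH+1)\,w(T)\,n/k$ voters prefer $T$ to $W$.

(b) A served voter who fails (1) with $\beta=1$ and $\gamma=\lceil H\rceil$ has $\pi_i(T)\ge\kappa H/8$. So at most $(144D+1)\,w(T)\,n/k$ voters fail it.

(c) Suppose that every $i\in S$ has $u_i(W)<\alpha(T)$. Then $\alpha(T\setminus W)>u_i(W\setminus T)$ for all $i\in S$. Let $c^*$ maximize $\alpha$ on $T\setminus W$, so that $\alpha(c^*)>0$. Members with $\hat\tau_i<\alpha(c^*)$ bid $\kappa$ for $c^*$, so there are at most $18/\kappa$ of them. Every other served member has
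$$\pi_i(T\setminus W)\ge\kappa\,\alpha(T\setminus W)/\hat\tau_i>\pi_i(W\setminus T),$$
and hence $\pi_i(T)\ge\kappa H/8$. Altogether, $|S|\le(144D|T|+18DH+1)\,n/k$. ∎

**Corollary 1.** *Suppose instead that the current candidates are drawn independently from unknown, possibly different, distributions. The rule receives one independent sample from each distribution, and learns which distribution each arrival comes from. Then the guarantees of Theorem 3 are achievable with $R=\log(k/\eta)$.*

*Proof.* Color the distributions red or blue by fair coins. The red samples and the blue current candidates form a pool that is independent of the coloring, so they give an instance of our model with $p=1/2$. The same holds with the colors exchanged. Run Algorithm 1 on both instances with $\kappa$ and $r$ halved.

Give each voter the larger of her two thresholds. Keep her prices for the candidates hired in the corresponding run, and charge her nothing for other hires. Price rejected candidates at her bids under the larger threshold, which are no higher than before. The conclusion of Lemma 2 then holds for the union of the two outcomes, and the proof of Theorem 3 applies. ∎

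### 4.3 Online Market Rule

We now remove the loss in coalition size. The rule has three parts. The first spends a small budget on learning thresholds, at which utilities are then truncated. The second spends most of the budget on trials in a Lindahl market, that is, a market with personalized prices. The third compensates the few voters whose prices in that market are unstable.

Fix $\eta\in(0,1/2]$ and a sufficiently small $\varepsilon>0$, and put $b=k/n$. Assign each past candidate independently to one of $P_1,P_2,P_3$, with probability $\varepsilon(1-p)/3$ each, and discard it otherwise. Conditional on the other two parts and the discarded candidates, $P_j\cup C$ is a pool in our model. In it, the odds of being current rather than past are $3/(p\varepsilon)$. In this subsection we therefore use
$$h=\frac3{p\varepsilon},\qquad L=\Theta\Big(\varepsilon^{-2}\log\frac{k}{\varepsilon\eta}\Big),\qquad H=hL,\qquad \lambda=\frac1{(h+1)L}\in\Big[\frac{1-\varepsilon}H,\frac1H\Big],$$
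with a sufficiently large constant in $L$.

> **Algorithm 2: Online Market Rule.** Hire a candidate if any of the three parts hires it.
>
> 1. Using $P_1$, run Algorithm 1 with parameters $V$, $\kappa_1=\varepsilon b/(DH_1)$ and $L_1=\lceil\varepsilon^{-9}\rceil L$, where $H_1=hL_1$. Let $\hat\tau$ be its thresholds. Put $v_i(c)=a_i(c,\hat\tau_i)$ if $s(c,\hat\tau)\le18$, and $v_i(c)=0$ otherwise.
> 2. Using $P_2$, hire each candidate whose trial succeeds under the offline market defined below.
> 3. Before the arrivals, run the market on $L$ panels of $P_2$. Call voter $i$ *settled* if her $L$ values $y_i$ lie within $\varepsilon$ of each other once the $\lfloor\varepsilon L\rfloor$ smallest and $\lfloor\varepsilon L\rfloor$ largest are removed. Using $P_3$, run Algorithm 1 for the unsettled voters, with $\kappa_3=288b/(\varepsilon H)$ and $L$.

The market is a smoothed and regularized dual form of the convex program of Kroer and Peters [2025]. Put
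$$d=\frac{(1-5\varepsilon)b}{H},\quad \rho_{\min}=\frac{\varepsilon\kappa_1}{18},\quad\rho_{\max}=\varepsilon^8d,\quad\Delta=\ln\frac{\rho_{\max}}{\rho_{\min}}=\Theta(\log(1/\varepsilon)).$$
For $y\in[\ln\rho_{\min},\ln\rho_{\max}]^V$, write $\rho_i=e^{y_i}$ and $\sigma_c=\sum_i\rho_iv_i(c)/w(c)$. Let $\psi(z)=\min\{1,\max\{0,z/\varepsilon\}\}$ and $\Psi(z)=\int_{-\infty}^z\psi$. On input $Q$, the market returns the minimizer $y$ over this box of
$$F_Q(y)=\sum_{c\in Q}w(c)\Psi(\ln\sigma_c)+d\sum_{i\in V}\Big(\frac{\varepsilon}{2\Delta}(\ln\rho_{\max}-y_i)^2-y_i\Big),$$
together with $x_c=\psi(\ln\sigma_c)$. A candidate with $\sigma_c=0$ contributes nothing and has $x_c=0$. The function $\ln\sigma_c$ is convex in $y$, and $\Psi$ is convex and nondecreasing. Hence $F_Q$ is $(\varepsilon d/\Delta)$-strongly convex.

**Lemma 3.** *Let $K_2=nd(1+\varepsilon)/(1-\varepsilon)$ and $B_i(Q)=\varepsilon^{-8}+\sum_{c\in Q}x_cv_i(c)$.*

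1. *For every $Q$, we have $\sum_cw(c)x_c\le K_2$, and $x_c>0$ implies $w(c)\le K_2$.*
2. *For every $Q$, there are prices $\pi^Q_i(c)\ge0$ with $\sum_i\pi_i^Q(c)\le e^\varepsilon w(c)$ such that, for all $i$ and all $T\subseteq Q$,*
$$\pi_i^Q(T)\ge d+\rho_i\big(v_i(T)-B_i(Q)\big).\tag{6}$$
3. *There is a vector $y^*$ with $\mathbb E_Q\|y-y^*\|_2^2\le2n\Delta^2\varepsilon^6$.*

*Proof.* Let $q_i=\sum_{c:x_c>0}x_c\rho_iv_i(c)/\sigma_c$ be the spending of voter $i$, so that $\sum_iq_i=\sum_cw(c)x_c$. The partial derivative $\partial_iF_Q$ equals $q_i$ minus a number in $[d,(1+\varepsilon)d]$. Optimality therefore gives $q_i\ge d$ unless $\rho_i=\rho_{\max}$, and $q_i\le(1+\varepsilon)d$ unless $\rho_i=\rho_{\min}$.

*Part 1.* If $x_c>0$, then $\sigma_c>1$ and so $w(c)\le n\rho_{\max}\le K_2$. Since $\sum_iv_i(c)\le18w(c)/\kappa_1$, the voters at $\rho_{\min}$ together spend at most $\varepsilon\sum_cw(c)x_c$. The others spend at most $(1+\varepsilon)nd$, which gives the bound.

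*Part 2.* Put $\pi_i^Q(c)=\rho_iv_i(c)$ if $x_c<1$, and $\pi_i^Q(c)=\rho_iv_i(c)/\sigma_c$ if $x_c=1$. These prices sum to at most $e^\varepsilon w(c)$. The surplus $\rho_iv_i(c)-\pi_i^Q(c)$ is nonnegative, and it vanishes unless $x_c=1$. Thus
$$\rho_iv_i(T)-\pi_i^Q(T)\le\sum_cx_c\big(\rho_iv_i(c)-\pi_i^Q(c)\big)\le\rho_i\sum_cx_cv_i(c)-q_i .$$
We have $q_i\ge d-\rho_i\varepsilon^{-8}$ whether or not $\rho_i=\rho_{\max}$, and (6) follows.

*Part 3.* Let $y^*$ minimize $\bar F=\mathbb E_QF_Q$ over the box. Strong convexity and the two optimality conditions give
$$(\varepsilon d/\Delta)\,\|y-y^*\|_2\le\|\nabla F_Q(y^*)-\nabla\bar F(y^*)\|_2 .$$
Candidates contribute independently to $\nabla F_Q(y^*)$. When present, $c$ contributes a vector with entries in $[0,\rho_{\max}]$ that sum to $w(c)x_c(y^*)$. So the right side has second moment at most $\rho_{\max}\lambda\sum_cw(c)x_c(y^*)$, where the sum is over the pool. The argument of part 1, applied to $\bar F$, bounds this by $\rho_{\max}K_2\le2n\varepsilon^8d^2$. ∎

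**Theorem 4.** *For all $\varepsilon,\eta\in(0,1/2]$, the Online Market Rule with suitable parameters returns a feasible outcome that, with probability at least $1-\eta$, is in the $(1,1+\varepsilon,\gamma)$-core for*
$$\gamma=O\Big(p^{-1}\varepsilon^{-14}\log\frac{k}{\varepsilon\eta}\Big).$$

*Proof.* We prove the utility factor $1+O(\varepsilon)$ for sufficiently small $\varepsilon$, which suffices after rescaling. Put $r=\varepsilon^3/b$, and note that $r\le\min\{1/\kappa_1,1/\kappa_3\}$.

We analyze part $j$ of the rule conditionally on the other two parts of the past, the discarded candidates, and the computations that earlier parts perform before the arrivals. This fixes $v$ for part 2, and it fixes the unsettled voters for part 3. A union bound combines the three analyses. Lemma 2 supplies prices $\pi^1$ and $\pi^3$ for parts 1 and 3, each with at most $r$ unserved voters. We set $\pi_i^3=0$ for settled voters.

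*Step 1: typical voters.* Let $y_i^-$ be the least value with $\Pr_Q(y_i\le y_i^-)\ge2\varepsilon$. Let $y_i^+$ be the greatest value with $\Pr_Q(y_i\ge y_i^+)\ge2\varepsilon$. Since $B_i$ is positive and bounded, continuity gives an $M_i>0$ with
$$\mathbb E_Q\min\{B_i(Q),8M_i\}=M_i .\tag{7}$$
As $B_i\ge\varepsilon^{-8}$, we have $M_i\ge\varepsilon^{-8}$.

Call $i$ *typical* if two conditions hold. First, on the $L$ panels used to decide who is settled, the three events $|y_i-y_i^*|>\varepsilon/2$, $\ y_i\le y_i^-$ and $y_i\ge y_i^+$ have frequencies within $\varepsilon/2$ of their probabilities. Second,
$$v_i(W)+H\varepsilon^{-8}\ge(1-8\varepsilon)HM_i .\tag{8}$$
Theorem 2(a) controls the first condition. For the second, apply Theorem 2(b) with $\theta=\varepsilon$ and
$$g=\frac{v_i(c)\,\mathbf 1[c\text{ is elected}]}{\max\{B_i(Q),8M_i\}}.$$
Here $A\le1$ and $\mu\ge(M_i-\varepsilon^{-8})/(8M_i)$. Since $v_i(W)$ is at least $8M_i$ times the sum of $g$ over the trials, we obtain (8).

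Each voter is thus atypical with probability $O(\varepsilon^{-2})e^{-\Omega(\varepsilon^2L)}$. By Markov's inequality and the choice of $L$, at most $r$ voters are atypical, except with probability $\eta/4$. The two applications of Lemma 2 and the cost bound in Step 2 also fail with probability at most $\eta/4$ each. We assume that none of these failures occurs.

*Step 2: feasibility.* Part 1 costs at most $DH_1\kappa_1n=\varepsilon k$. By Lemma 3 and Theorem 2(b) with $g=w(c)\mathbf 1[c\text{ is elected}]/K_2$, part 2 costs at most $(1+\varepsilon)HK_2\le(1-2\varepsilon)k$.

A typical voter with $\Pr_Q(|y_i-y_i^*|>\varepsilon/2)\le\varepsilon/2$ is settled. A voter violating this inequality contributes more than $\varepsilon^3/8$ to $\mathbb E_Q\|y-y^*\|_2^2$. By Lemma 3, at most $16\Delta^2\varepsilon^3n+r$ voters are therefore unsettled. Part 3 costs at most $288Db/\varepsilon$ per unsettled voter, which totals $O(\Delta^2\varepsilon^2k)\le\varepsilon k$. Hence $w(W)\le k$.

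*Step 3: choosing a voter.* Let $S\subseteq V$ and a nonempty $T\subseteq C$ satisfy $w(T)\le b|S|$. Define
$$\bar\pi_i(c)=\mathbb E_Q[\pi_i^Q(c)\mid c\in Q],\qquad\Pi_i=\bar\pi_i+\frac{\varepsilon}{18}(\pi_i^1+\pi_i^3).$$
Then $\sum_i\Pi_i(T)\le(e^\varepsilon+2\varepsilon)w(T)\le(1+4\varepsilon)b|S|$. Since $|S|\ge1/b$, at most $3r\le\varepsilon|S|$ voters are atypical or unserved. So some other voter $i\in S$ has
$$\Pi_i(T)\le(1+6\varepsilon)b<2b.\tag{9}$$

If $i$ is unsettled, then (9) gives $\pi_i^3(T)<36b/\varepsilon=\kappa_3H/8$. By (4) and (5), the hires of part 3 already satisfy (1) with $\beta=1$ and $|X|\le H/8$. From now on, let $i$ be settled.

*Step 4: the market satisfies $i$ in truncated utility.* Since $i$ is typical, more than $\varepsilon L$ of her panel values are at most $y_i^-$, and more than $\varepsilon L$ are at least $y_i^+$. Since she is settled, $y_i^+-y_i^-\le\varepsilon$. With $\bar\rho=e^{y_i^-}$, we get
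$$\Pr_Q(\bar\rho\le\rho_i\le e^\varepsilon\bar\rho)\ge1-4\varepsilon .$$
Applied to the empty set, (6) gives $B_i\ge d/\rho_i$. By (7), $M_i\ge(1-4\varepsilon)\min\{e^{-\varepsilon}d/\bar\rho,\,8M_i\}$, and so $d/\bar\rho\le2M_i$.

We claim that $\lambda v_i(T)<(1+60\varepsilon)M_i$. Suppose not, and put $M'=(1-\varepsilon)(1+60\varepsilon)M_i$. The variable $v_i(T\cap Q)$ has mean $\lambda v_i(T)\ge\varepsilon^{-8}$, and its variance is at most its mean. By Chebyshev's inequality, it is below $M'$ with probability at most $\varepsilon$. Hence the event $\mathcal E$ that $v_i(T\cap Q)\ge M'$ and $\bar\rho\le\rho_i\le e^\varepsilon\bar\rho$ has probability at least $1-5\varepsilon$.

Put $Y=e^{-\varepsilon}d/\bar\rho+M'\le4M_i$. On $\mathcal E$, inequality (6) gives $\pi_i^Q(T\cap Q)/\bar\rho\ge Y-B_i(Q)$. Prices are nonnegative and $Y\le8M_i$, so every $Q$ satisfies
$$\pi_i^Q(T\cap Q)/\bar\rho\ge Y\mathbf 1_{\mathcal E}-\min\{B_i(Q),8M_i\}.$$
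Taking expectations and using (7), we obtain
$$\frac{\lambda\bar\pi_i(T)}{\bar\rho}\ge(1-5\varepsilon)Y-M_i\ge(1-6\varepsilon)\frac d{\bar\rho}+50\varepsilon M_i\ge(1+19\varepsilon)\frac d{\bar\rho}.$$
Since $\lambda\le1/H$, this gives $\bar\pi_i(T)\ge(1+19\varepsilon)(1-5\varepsilon)b$, contradicting (9). The claim follows. Combining it with (8) and $\lambda\ge(1-\varepsilon)/H$ yields
$$v_i(T)\le(1+O(\varepsilon))\big(v_i(W)+H\varepsilon^{-8}\big).\tag{10}$$

*Step 5: undoing the truncation.* Let $X=\{c\in T\setminus W:u_i(c)>\hat\tau_i\}$. Applying (4) to part 1 and using (9), we get
$$|X|\le\frac{36b}{\varepsilon\kappa_1}=O(\varepsilon^{-11}H),\qquad \hat\tau_iH\varepsilon^{-8}\le\varepsilon\hat\tau_iH_1\le8\varepsilon\,u_i(W).$$
The first bound is the claimed value of $\gamma$.

Every candidate satisfies $u_i(c)\ge\hat\tau_iv_i(c)$. Equality holds on $T\setminus(W\cup X)$, because these candidates have score at most 18 and utility at most $\hat\tau_i$. Hence, by (10),
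$$u_i(T\setminus X)\le\hat\tau_iv_i(T)+u_i(W)-\hat\tau_iv_i(W)\le(1+O(\varepsilon))\,u_i(W).$$
This is (1). ∎

## 5 Concluding Discussion

With one random sample, adversarial arrivals cost only a logarithm of the budget, which can be paid in coalition size or in additional candidates. The guarantees rely on past and current candidates being a random split of one pool, or on the prophet model of Corollary 1. They say nothing about a misleading past.

Our bounds are asymptotic. We have not optimized the constants, the exponent of $1/\varepsilon$ or the dependence on $p$, and Theorem 1 establishes optimality only in $k$, for $p=1/2$. The Online Market Rule is analyzed with exact minimizers of strongly convex functions, so we claim polynomial running time only for the Online Threshold Rule. It remains open whether the factor $1+\varepsilon$ in Theorem 4 can be moved from utility to coalition size, and whether the results extend to submodular utilities.
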